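# Sharp Rates of Spectral Conjugate Gradient Methods with Armijo Steps on Strongly Convex Functions: Two Variables versus Eight or More

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wan proved that $\liminf\|g_k\|=0$ for spectral conjugate gradient methods with $g_k^Td_k=-\|g_k\|^2$ and $|\beta_k|\le\beta_k^{FR}$. This paper studies how far that conclusion can be strengthened for convex functions with Lipschitz gradient. Suppose that $-b\beta_k^{FR}\le\beta_k\le\beta_k^{FR}$ with $0\le b<1$, and that the steps satisfy the Armijo condition with constant $\delta$ and the usual lower bound. The optimality gap is then $O(k^{-\delta/(1-\delta)})$ for strongly convex functions of two variables. In any dimension it is $O(k^{-\delta/(2-\delta)})$ for convex functions with bounded level sets.

If the condition number is unrestricted, neither exponent can be increased. For the first, the examples are quadratics with suitably chosen admissible steps. For the second, they are strongly convex functions of any $n\ge8$ variables, minimized by the modified Fletcher–Reeves method with ordinary backtracking. For $b=1$, no positive exponent holds for all strongly convex quadratics of two variables.

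**Keywords:** *Spectral conjugate gradient method; Armijo line search; convergence rate; lower bound.*

**AMS Subject Classification:** 90C25, 90C30, 90C60.

## 1 Introduction

This paper concerns the problem

$$\min f(x),\quad x\in R^n,\tag{1}$$

where $f$ is convex and its gradient $g$ is Lipschitz continuous. Zhang, Zhou and Li [1] modified the Fletcher–Reeves method so that $g_k^Td_k=-\|g_k\|^2$ holds for every line search. Hu and Wan [2] kept this identity and allowed any conjugacy coefficient with $|\beta_k|\le\beta_k^{FR}$, a range that goes back to Gilbert and Nocedal [3]. These papers prove $\liminf\|g_k\|=0$ without convexity, and give no rate.

Complexity bounds for conjugate gradient methods commonly rely on restarts or other safeguards; see, for example, [4–6]. For the Fletcher–Reeves method with exact line search, Powell [7] showed that poor directions can persist, and Das Gupta, Freund, Sun and Taylor [8] proved non-asymptotic bounds in terms of the condition number. We know of no published sharp rate for the methods of [1,2].

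We show that the worst-case rate depends on the Armijo constant $\delta$ and on the dimension. The table gives the supremum of the numbers $\gamma\ge 0$ such that $f(x_k)-\min f=O(k^{-\gamma})$ for every strongly convex $f$ with Lipschitz gradient and every run with steps satisfying (4) below.

| Range of $\beta_k/\beta_k^{FR}$ | $n=2$ | $n\ge8$ |
|---|---|---|
| $\{1\}$, or $[-b,1]$ with $0\le b<1$ | $\delta/(1-\delta)$ | $\delta/(2-\delta)$ |
| $[-1,1]$ | $0$ | $0$ |

Each lower bound is an infinite run on one fixed function, started with $d_0=-g_0$. The function and its condition number depend on the exponent to be excluded.

Section 2 describes the methods, and Section 3 proves the upper bounds. Sections 4 and 5 construct the examples. Section 6 relates the results to existing methods, and Section 7 lists what remains open.

## 2 Framework of the Methods

Write $g_k=g(x_k)$ and $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. The search directions are

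$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1).\tag{2}$$

**Algorithm 1:**

**Step 0.** Take $x_0\in R^n$ and put $k:=0$.

**Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ by (2).

**Step 2.** Select $\alpha_k>0$ and put $x_{k+1}:=x_k+\alpha_kd_k$. Increase $k$ by one and go to Step 1.

Only infinite runs need to be considered. Put $\Delta_k=f(x_k)-\min f$.

**Assumption 1:** The function $f$ is convex, $g$ is $L$-Lipschitz, and $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption 2:** There are constants $b\in[0,1)$, $\delta\in(0,1)$ and $m>0$ such that

$$g_k^Td_k=-\|g_k\|^2,\qquad -b\beta_k^{FR}\le\beta_k\le\beta_k^{FR},\tag{3}$$

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad \alpha_k\ge m\|g_k\|^2/\|d_k\|^2.\tag{4}$$

**Remark 1:** *Armijo backtracking with factor $\rho\in(0,1)$ takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ satisfying the first inequality in (4). The second then holds with $m=\min\{1,2\rho(1-\delta)/L\}$. By convexity, (4) also holds, with a smaller $m$, if these steps are multiplied by factors $c_k$ as in [2], provided that $c_k\le1$ and $\inf c_k>0$.*

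We use the normalized quantities

$$p_k=\frac{d_k}{\|g_k\|^2},\quad \tau_k=\alpha_k\|g_k\|^2,\quad a_k=(g_{k+1}-g_k)^Tp_k,\quad \lambda_k=\frac{\beta_{k+1}}{\beta_{k+1}^{FR}}.$$

Then $x_{k+1}=x_k+\tau_kp_k$, $g_k^Tp_k=-1$, and $a_k\ge0$ by convexity. From (2) and (3),

$$p_{k+1}=\lambda_kp_k-\theta_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad\theta_{k+1}=1+\lambda_k(a_k-1),\tag{5}$$

$$\|p_{k+1}\|^2=\lambda_k^2\left(\|p_k\|^2-\frac{(a_k-1)^2}{\|g_{k+1}\|^2}\right)+\frac1{\|g_{k+1}\|^2}.\tag{6}$$

The bracket in (6) is the squared norm of the part of $p_k$ orthogonal to $g_{k+1}$. The modified Fletcher–Reeves (MFR) method of [1] is the case $\lambda_k=1$, that is,

$$p_{k+1}=p_k-a_kg_{k+1}/\|g_{k+1}\|^2.\tag{7}$$

Condition (4) becomes

$$\Delta_k-\Delta_{k+1}\ge\delta\tau_k\ge\delta m/\|p_k\|^2.\tag{8}$$

Below, $c$ and $C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. The first lemma follows by applying the mean value theorem to $t^{-s}$.

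**Lemma 1:** Let $\{\Delta_k\}$ be positive and decreasing, and let $s>0$.

(a) If $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{1+s}$ for all $k$, then $\Delta_k^{-s}\ge\Delta_0^{-s}+sck$.

(b) If $\Delta_k-\Delta_{k+1}\le\min\{C\Delta_k^{1+s},\Delta_k/2\}$ for all large $k$, then $\Delta_k\ge c(k+1)^{-1/s}$ for some $c>0$.

## 3 Upper Bounds

Place a minimizer at the origin, take $f(0)=0$, and put $R_\Omega=\max_{x\in\Omega}\|x\|$. By (8), it is enough to bound $\|p_k\|$.

**Lemma 2:** Under Assumptions 1 and 2,

$$\Delta_k\|p_k\|\le\frac{4R_\Omega}{1-b}\left(\frac{\Delta_0}{\Delta_k}\right)^{1/\delta-1}.$$

**Proof:** Put $z_k=x_k+\Delta_kp_k$ and $\nu=1/\delta-1$. Convexity gives $\Delta_k\le g_k^Tx_k\le R_\Omega\|g_k\|$, and hence $g_k^Tz_k\ge0$.

Suppose that $0\le\lambda_k\le1$. Then $\theta_{k+1}\ge0$. By (5), the vector $y=x_{k+1}+\lambda_k\Delta_{k+1}p_k$ equals $z_{k+1}$ plus a nonnegative multiple of $g_{k+1}$. Thus $\|z_{k+1}\|\le\|y\|$. Moreover, $y$ is a convex combination of $x_{k+1}$ and

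$$x_{k+1}+\Delta_{k+1}p_k=z_k+(\tau_k-\Delta_k+\Delta_{k+1})p_k.$$

By convexity and (8), the last coefficient lies in $[0,\nu(\Delta_k-\Delta_{k+1})]$. Therefore

$$\|z_{k+1}\|\le\max\{R_\Omega,\ \|z_k\|+\nu(1-\Delta_{k+1}/\Delta_k)(\|z_k\|+R_\Omega)\}.$$

If $-b\le\lambda_k<0$, then (6) gives $\|p_{k+1}\|\le b\|p_k\|+1/\|g_{k+1}\|$. In this case $\|z_{k+1}\|\le b\|z_k\|+3R_\Omega$.

In both cases, $W_k=R_\Omega+\max\{\|z_k\|,3R_\Omega/(1-b)\}$ satisfies

$$W_{k+1}\le\big(1+\nu(1-\Delta_{k+1}/\Delta_k)\big)W_k\le(\Delta_k/\Delta_{k+1})^\nu W_k.$$

Since $\|z_0\|\le2R_\Omega$ and $\Delta_k\|p_k\|\le W_k$, the lemma follows. ■

**Theorem 1:** Under Assumptions 1 and 2, in every dimension,

$$\Delta_k\le\Delta_0\left(1+\frac{(2-\delta)(1-b)^2m\Delta_0}{16R_\Omega^2}\,k\right)^{-\delta/(2-\delta)}.$$

**Proof:** Insert Lemma 2 into (8) and apply Lemma 1(a) with $s=2/\delta-1$. ■

In the plane, a slow run has to travel around the level curves. Their perimeter gives a better bound.

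**Lemma 3:** Let $n=2$ and let $f$ be $\mu$-strongly convex. Under Assumptions 1 and 2, $\|p_k\|^2=O(\Delta_k^{-1/\delta})$.

**Proof:** *Level curves.* Let $G(\Delta,\vartheta)$ be the gradient norm at the point of $\{f=\Delta\}$ whose outer normal has angle $\vartheta$. The support function of $\{f\le\Delta\}$ in that direction has $\Delta$-derivative $1/G$, the Lagrange multiplier. By Cauchy's formula, the perimeter $\Lambda(\Delta)$ satisfies

$$\Lambda(\Delta)\asymp\sqrt\Delta,\qquad \Lambda'(\Delta)=\int_0^{2\pi}\frac{d\vartheta}{G(\Delta,\vartheta)}\asymp\frac1{\sqrt\Delta}.$$

If $f(x)\asymp f(y)\asymp R^2$ and $n_x,n_y$ are the unit normals at $x,y$, then

$$\|x-y\|\le C\big(R\|n_x-n_y\|+|f(x)-f(y)|/R\big).\tag{9}$$

To see this, divide the strong convexity inequalities based at $x$ and $y$ by $\|g(x)\|$ and $\|g(y)\|$, respectively, and add them. This gives

$$\frac cR\|x-y\|^2\le\|n_x-n_y\|\|x-y\|+|f(x)-f(y)|\left|\frac1{\|g(x)\|}-\frac1{\|g(y)\|}\right|,$$

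and the last factor is $O(\|x-y\|/R^2)$.

*One round.* Strong convexity and (8) give $m\le\tau_i\|p_i\|^2\le2/\mu$, so $a_i\asymp1$. Fix $k$, put $R=\sqrt{\Delta_k}$, $P=\|p_k\|$ and $\varphi=1/(PR)$, and suppose that $\varphi$ is small. The round starting at $k$ ends at the first $j>k$ for which either

(i) $\|p_j\|\le(1+b)P/2$, or

(ii) the gradient has turned through a total angle of at least $2\pi$.

Consider the first $O(1/\varphi)$ steps of the round. Each has length $\asymp\varphi R$ and decreases $f$ by $O(\varphi^2R^2)$. Thus $\Delta_i=(1+O(\varphi))\Delta_k$, and (6) gives $\|p_i\|\le(1+O(\varphi))P$.

If (i) does not occur at $i+1$, then (6) forces $|\lambda_i|>\max\{b,1/3\}$, so $\lambda_i>1/3$. By (5), the directions of $p_i$ and $p_{i+1}$ then differ by $O(\varphi)$. Since $p_i$ makes an angle $\pi/2+O(\varphi)$ with $g_i$, the sense of rotation is preserved. The component of $g_{i+1}-g_i$ along the oriented tangent at $x_i$ is $a_i/\|p_i\|+O(\varphi^2R)$. The gradient therefore turns by

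$$\psi_i=\frac{a_i}{\|g_{i+1}\|\|p_i\|}(1+O(\varphi))\asymp\varphi.$$

In particular, the round does end within $O(1/\varphi)$ steps.

Suppose that (i) fails at $j$. From (6) and $\lambda_i^2\le1$,

$$\|p_{i+1}\|-\|p_i\|\le\frac{a_i}{\|g_{i+1}\|^2\|p_i\|}=\frac{\psi_i}{\|g_{i+1}\|}(1+O(\varphi)).$$

Summing and using (9), we obtain

$$\|p_j\|-P\le(1+O(\varphi))\Lambda'(\Delta_k).\tag{10}$$

Again by (9), $\|x_j-x_k\|=O(\varphi R)$, and every point of $\{f=\Delta_k\}$ is within $O(\varphi R)$ of an iterate of the round. A closed polygon is at least as long as the perimeter of its convex hull. By Cauchy's formula, the steps therefore have total length at least $(1-O(\varphi))\Lambda(\Delta_k)$. Now (8) yields

$$\Delta_k-\Delta_j\ge(1-O(\varphi))\,\delta\Lambda(\Delta_k)/P\ge c\varphi\Delta_k.\tag{11}$$

*The potential.* Put $\Psi_k=\log\|p_k\|+\delta^{-1}\log\Lambda(\Delta_k)$. By (9), $\Lambda'$ varies by a factor $1+O(\varphi)$ on $[\Delta_j,\Delta_k]$. Hence (10) and (11) give $\Psi_j\le\Psi_k+C\varphi^2$.

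If $\Psi_k\ge0$, then $\varphi\le C\Delta_k^{s}$ with $s=(1-\delta)/(2\delta)$. This is small for large $k$ by Theorem 1, and (11) gives

$$\Psi_j\le\Psi_k+C(\Delta_k^s-\Delta_j^s).$$

The same inequality is immediate if the round ends by (i). Inside either kind of round, $\Psi_i\le\Psi_k+1$.

If $\Psi_k<0$, then $\|p_{k+1}\|\le\|p_k\|+1/\|g_{k+1}\|$ gives $e^{\Psi_{k+1}}\le1+C\Delta_{k+1}^s$.

Split the tail of the run into rounds started when $\Psi_k\ge0$ and single steps taken when $\Psi_k<0$. The increments over consecutive rounds telescope, so $\Psi_k$ is bounded above. This is the assertion. ■

**Theorem 2:** Let $n=2$ and let $f$ be strongly convex. Under Assumptions 1 and 2, $\Delta_k=O(k^{-\delta/(1-\delta)})$.

**Proof:** Insert Lemma 3 into (8) and apply Lemma 1(a) with $s=1/\delta-1$. ■

## 4 Lower Bounds in Two Variables

In this section $f(x)=\frac12x^THx$, where $H=\mathrm{diag}(1,\mu)$ and $0<\mu<1$. Put

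$$u=H^{1/2}x,\quad w=H^{1/2}p,\quad N(y)=\frac{y^THy}{\|y\|^2},\quad Q=\|g\|^2\,p^THp,\quad A=2(1-\delta).$$

Here $u^Tw=-1$, $a_k=\tau_k\|w_k\|^2$, and

$$\Delta_k-\Delta_{k+1}=\tau_k\left(1-\frac{a_k}2\right)=\frac{a_k(2-a_k)N(u_k)}{Q_k}\,\Delta_k.\tag{12}$$

Thus (4) holds whenever $a_k\le A$ and $\inf a_k>0$. Expanding (7) and $g_k=g_{k+1}-\tau_kHp_k$ shows that an MFR step satisfies

$$Q_{k+1}=Q_k+a_k^2\big(N(g_{k+1})-N(w_k)\big).\tag{13}$$

Let $\vartheta$ be the polar angle of $u$, and let $\nu=\det(u,w)$. The pair $(\vartheta,\nu)$ determines the state up to the scaling $(x,p)\mapsto(tx,p/t)$, $t>0$. With $N=N(u)=\cos^2\vartheta+\mu\sin^2\vartheta$, we have $Q=N(1+\nu^2)$.

**Lemma 4:** Finite MFR runs with $d_0=-g_0$ and $0<a_k\le A$ reach arbitrarily large values of $Q$.

**Proof:** Let $S$ be the closure of the set of pairs $(\vartheta,\nu)$ reached by such runs. It is invariant under the reflection $(\vartheta,\nu)\mapsto(-\vartheta,-\nu)$. By continuity, it is also invariant under steps with $0<a\le\min\{A,1/2\}$.

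Small MFR steps form a consistent one-step discretization of

$$\dot x=p,\qquad \dot p=-(p^THp)\,g/\|g\|^2,$$

so $S$ is forward invariant under this flow. In the time variable $\int d\tau/\|u\|^2$, the flow is

$$\dot\vartheta=\nu,\qquad\dot\nu=-\frac{1+\nu^2}{2N}\frac{dN}{d\vartheta}.$$

It preserves $Q$, and its equilibria have $Q\in\{\mu,1\}$. Each level with $Q>\mu$, $Q\ne1$, consists of two periodic orbits exchanged by the reflection. If $S$ meets such a level, it therefore contains it. Since $Q_0=N(g_0)$ takes every value in $(\mu,1)$, all those levels lie in $S$.

Suppose that $Q$ is bounded on $S$. Then $S$ is compact, and $Q$ attains a maximum $Q^*\ge1$ there. The states

$$u=(\cos\vartheta,\sin\vartheta),\qquad w=(0,-1/\sin\vartheta),\qquad0<\vartheta<\pi/2,$$

have $Q=\mu+\cot^2\vartheta$. The one with $Q=Q^*$ belongs to $S$; when $Q^*=1$, this follows from closedness. At that state $N(w)=\mu<N(g)$. By (13), a short step increases $Q$, a contradiction. ■

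**Theorem 3:** Let $\delta\in(0,1)$.

(a) For every $\gamma>\delta/(1-\delta)$, there are $\mu\in(0,1)$ and an MFR run on $f$, satisfying (4) for some $m>0$, with $\Delta_k\ge c(k+1)^{-\gamma}$ for all $k$.

(b) For every $\mu\in(0,1)$ and $\gamma>\mu/(1-\mu)$, the same lower bound holds for some run on $f$ satisfying (3) with $b=1$ and (4) for some $m>0$.

**Proof:** In both parts, we first use Lemma 4 to make $Q$ as large as needed. For large $Q$, a step with $\lambda_k=\pm1$ and $a_k\le A$ multiplies the sign of $\nu$ by $\lambda_k$, by (5). Also $\tan(\vartheta_{k+1}-\vartheta_k)=a_k\nu_k/(1+\nu_k^2-a_k)$, so

$$\vartheta_{k+1}-\vartheta_k=\mathrm{sign}(\nu_k)\,a_k\sqrt{N(u_k)/Q_k}\,\big(1+O(Q_k^{-1})\big).\tag{14}$$

By (12) and Lemma 1(b), it suffices to keep $Q_k$ large and to prove $Q_k\ge c\Delta_k^{-1/\gamma}$.

(a) Take $a_k=a(\vartheta_k)$, where $a(\vartheta)=A$ if $|\cos\vartheta|\ge\iota$ and $a(\vartheta)=\eta$ otherwise. Define

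$$I(\vartheta)=N^{-1/2}\big[a(N-\mu/N)-\gamma^{-1}(2-a)N\big].$$

As $\eta\to0$, then $\mu\to0$, then $\iota\to0$, the integral $\int_0^{2\pi}I$ tends to $4(A-(2-A)/\gamma)>0$. Fix positive $\iota,\mu,\eta$, with $\eta\le A$, for which it is positive.

The identity $H^2=(1+\mu)H-\mu\,\mathrm{Id}$ gives $N(g)=1+\mu-\mu/N$. The angle between $u$ and $w$ is $\pi/2+O(Q^{-1/2})$, so $N(w)=1+\mu-N+O(Q^{-1/2})$. By (12)–(14), $\Phi_k=\log Q_k+\gamma^{-1}\log\Delta_k$ satisfies

$$\Phi_{k+1}-\Phi_k=Q_k^{-1/2}|\vartheta_{k+1}-\vartheta_k|\big(I(\vartheta_k)+O(Q_k^{-1/2})\big).$$

A revolution takes $O(Q^{1/2})$ steps, during which $Q$ and $\Delta$ change by factors $1+O(Q^{-1/2})$. The Riemann sums of $I$ converge as $Q\to\infty$. Hence $\Phi$ increases over every revolution that starts with $Q$ large enough. Then $Q$ increases too, and the argument repeats. Thus $\Phi_k$ is bounded below, as required.

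(b) Take $a_k=A$, and use $\lambda_k=1$ until $\vartheta$ enters the sector $|\vartheta-\pi/2|\le\iota$. Afterwards take $\lambda_k=-1$ if step $k$ moves away from $\pi/2$ and ends outside the sector, and $\lambda_k=1$ otherwise. While $Q$ is large, (14) keeps $|\vartheta_k-\pi/2|\le2\iota$. From (6) and (12),

$$\frac{\|p_{k+1}\|^2-\|p_k\|^2}{\|p_k\|^2}=\frac{N(p_k)}{N(u_{k+1})}\cdot\frac{\Delta_k-\Delta_{k+1}}{\Delta_{k+1}}.$$

As $\iota\to0$ and $Q\to\infty$, the first factor on the right tends to $1/\mu>1+1/\gamma$, and the second tends to $0$. For small $\iota$ and large $Q$, the quantity $\|p_k\|^2\Delta_k^{1+1/\gamma}$ therefore increases. Since $Q_k\asymp\|p_k\|^2\Delta_k$, induction shows that $Q_k$ stays large and $Q_k\ge c\Delta_k^{-1/\gamma}$. ■

## 5 A Lower Bound for Backtracking in Eight Variables

Fix $\delta,\rho\in(0,1)$ and $\gamma>\delta/(2-\delta)$. As in Powell's counterexamples [9], we prescribe the run first and find the function afterwards. The run is designed to make the proof of Lemma 2 nearly tight:

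- $g^Tx$ is close to $f$ at most scales;
- most of the distance is covered by steps that barely pass the Armijo test;
- most of the turning is done by steps with small $a_k$.

For data $(x_i,g_i,f_i)$, write $D_{ij}=f_i-f_j-g_j^T(x_i-x_j)$.

**Lemma 5:** Suppose that, for some $c\in(0,1]$ and all $i,j$,

$$D_{ij}\ge c\big(\|x_i-x_j\|^2+\|g_i-g_j\|^2\big).\tag{15}$$

Then some strongly convex $f$ with Lipschitz gradient satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.

**Proof:** Azagra and Mudarra [10, Theorem 1.3] prove that data on an arbitrary subset of a Hilbert space extend to a convex function with Lipschitz gradient if $D_{ij}\ge c'\|g_i-g_j\|^2$ for some $c'>0$. (See [11] for finite sets.) The data $(x_i,\ g_i-cx_i,\ f_i-\frac c2\|x_i\|^2)$ satisfy this with $c'=c/4$. Extend them and add $\frac c2\|x\|^2$. ■

The run will follow a curve that is almost a geodesic on the level surfaces of an auxiliary function. Until the proof of Theorem 4, all constants are independent of the small parameter $\varepsilon$.

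**Lemma 6:** There are $\sigma\in(\delta,1)$, $q>1$ with $1/(2q-1)<\gamma$, and a strongly convex $F$ on $R^6$ with Lipschitz gradient and $\min F=F(0)=0$, with the following property. For every small $\varepsilon>0$ there are a smooth curve $\Gamma:[0,\infty)\to R^6$ and positive functions $\Pi,v$ such that, with

$$E=F(\Gamma),\quad R=\sqrt E,\quad G=\|\nabla F(\Gamma)\|,\quad \ell=1/\Pi,\quad\varphi=\ell/R,\quad U=\Gamma'/\|\Gamma'\|,$$

the following statements hold.

(a) $E(0)=1$, $E\to0$, $E'=-\sigma\ell$, $\Pi'=v^{-2}$, $\ell\asymp\varepsilon E^q$ and $v\asymp G\asymp R$. The logarithmic derivatives of $R,\ell,v,G$ are $O(\varphi/R)$.

(b) $U=\Gamma'+O(\varphi^2)$, $\ U'=-v^{-2}\nabla F(\Gamma)+O(\varphi/R)$ and $U''=O(R^{-2})$.

(c) For each $K$ there is $K'$ such that, if $\varepsilon$ is small enough, $s<s'$ and $\|\Gamma(s')-\Gamma(s)\|\le K\ell(s)$ imply $s'-s\le K'\ell(s)$.

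**Proof:** *The function.* Let $\chi$ be smooth and convex, with $\chi(t)=0$ for $t\le1$ and $\chi(t)=t-2$ for $t\ge3$. For $8\le T<B/2$, put

$$h(t)=B^{-2}t^2+\sum_{j\in\mathbb Z}B^{2j}\chi(B^{-j}t),\qquad t\ge0.$$

Then $h(Bt)=B^2h(t)$, $h(0)=h'(0)=0$, and $h''\asymp1$ on $(0,\infty)$. On $[3,B]$,

$$h(t)=B^{-2}t^2+\frac t{1-B^{-1}}-\frac2{1-B^{-2}}.$$

Since $h(3)<4$ and $h(B)>B/2$, it follows that $th'(t)\le h(t)+4$ whenever $4\le h(t)\le B/2$. Put $h_1=h$ and $h_2=Bh$. On $\mathbb C^3=R^6$, define

$$F(z)=h_1\Big(\sqrt{|z_1|^2+2|z_2|^2}\Big)+h_2(|z_3|).$$

This function is strongly convex with Lipschitz gradient, because $h''(t)\asymp h'(t)/t\asymp1$.

Choose a smooth $\xi:(0,\infty)\to[\eta,1-\eta]$ with $\xi(B^2E)=\xi(E)$, equal to $1-\eta$ on $[T,B/2]$ and to $\eta$ on $[TB,B^2/2]$. Define positive functions $A_1,A_2,v$ of $E$ by

$$h_1(A_1)=\xi E,\qquad h_2(A_2)=(1-\xi)E,\qquad v^2=A_1h_1'(A_1)+A_2h_2'(A_2).$$

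Always $v^2\ge E$. On the two intervals just named, $v^2\le(1+4/T+C_B\eta)E$, where $C_B=\sup th'/h$. Hence

$$1\ge J:=\frac1{2\log B}\int_1^{B^2}\frac{dE}{v^2}\ge\frac{\log(B/(2T))}{(1+4/T+C_B\eta)\log B}.$$

Choosing $T$ large, then $B$ large, then $\eta$ small brings $J$ arbitrarily close to $1$. With $\sigma$ close to $\delta$, the number $q=J/\sigma$ has the required properties.

*The curve.* Solve $E'=-\sigma/\Pi$ and $\Pi'=v(E)^{-2}$, with $E(0)=1$ and $\Pi(0)=1/\varepsilon$. Since $v(B^2E)=Bv(E)$,

$$\Pi=\varepsilon^{-1}\exp\int_E^1\frac{de}{\sigma v(e)^2}\asymp\varepsilon^{-1}E^{-q}.$$

As $q>1$, the solution exists for all $s\ge0$, and $E\to0$. Put

$$(Z_1,Z_2,Z_3)=\Big(\frac{A_1}{\sqrt2},\frac{A_1}2,A_2\Big),\quad \omega_1=\sqrt{\frac{h_1'(A_1)}{A_1}},\quad\omega_2=\sqrt2\,\omega_1,\quad\omega_3=\sqrt{\frac{h_2'(A_2)}{A_2}}.$$

Let $\Gamma$ have coordinates $Z_je^{i\vartheta_j}$, where $\vartheta_j'=\omega_j/v$. Then $F(\Gamma)=E$, the vector $\nabla F(\Gamma)$ has coordinates $\omega_j^2Z_je^{i\vartheta_j}$, and $\sum\omega_j^2Z_j^2=v^2$.

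Each of $Z_j/R$, $v/R$, $G/R$, $\omega_j$ and $\varepsilon\Pi E^q$ is a fixed, smooth, positive, periodic function of $\log E$. Also $(\log E)'=-\sigma\varphi/R$. Each differentiation of $Z_j$, $v$, $G$, $\omega_j$ or $\Pi$ in $s$ therefore contributes a factor $O(\varphi/R)$. This proves (a). Differentiating the coordinates of $\Gamma$ gives

$$\|\Gamma'\|^2=1+\sum(Z_j')^2,\qquad\Gamma''=-v^{-2}\nabla F(\Gamma)+O(\varphi/R),\qquad\Gamma'''=O(R^{-2}),$$

which proves (b).

For (c), allow constants to depend on $K$. Since $\sqrt F$ is Lipschitz, $R(s)-R(s')=O(\varphi R)$. From $R'=-\sigma\varphi/2$ we get $s'-s=O(R)$. Thus $\vartheta=\vartheta_1(s')-\vartheta_1(s)\asymp(s'-s)/R$ is bounded. The first two coordinates of $\Gamma$ give

$$|e^{i\vartheta}-1|+|e^{i\sqrt2\vartheta}-1|=O(\varphi).$$

On a bounded interval the left side is at least $c\vartheta$, because $\sqrt2$ is irrational. Hence $s'-s=O(\varphi R)=O(\ell)$. ■

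By (a), $\ell$ decreases, $\varphi=O(\varepsilon)$, and $\varphi(s')\le C\varphi(s)$ for $s'\ge s$. Put $a_*=1/(1-\sqrt\rho)$. From now on, a subscript $k$ on $\Gamma,R,\ell,\varphi$ means evaluation at $s_k$.

**Lemma 7:** For small $\varepsilon$ there are vectors $x_k,g_k,p_k\in R^6$ and numbers $f_k,\tau_k,a_k,r_k$ and $s_k\uparrow\infty$, for $k\ge0$, which satisfy (7),

$$x_{k+1}=x_k+\tau_kp_k,\qquad f_{k+1}=f_k-r_k\tau_k,\qquad g_k^Tp_k=-1,\tag{16}$$

and the following conditions.

(a) $\tau_k/\|g_k\|^2$ is an integer power of $\rho$. Moreover, $\tau_k\asymp\ell_k^2$, $\ s_{k+1}-s_k\asymp\ell_k$, $\ a_k\asymp1$, $\ \delta+c\le r_k\le1-c$ and $r_k+a_k\ge1+c$.

(b) For each $k$ there is $j>k$ with $j-k=O(1)$, $a_{j-1}=a_*$ and $\sum_{i=k}^{j-1}\tau_i\le\rho^{-1/2}\tau_k$.

(c) $f_k=F(\Gamma_k)+O(\ell_k^2)$ and $g_k=\nabla F(\Gamma_k)+O(\ell_k)$. The errors $e_k=x_k-\Gamma_k$ tend to $0$, and for $i<j$,
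$$\|e_i-e_j\|\le C\varphi_i(\ell_i+\|\Gamma_i-\Gamma_j\|).$$

**Proof:** The directions will be $p_k=P_kU(t_k)$, and the step lengths will be $w_k=\tau_kP_k=s_{k+1}-s_k$. Start with $s_0=t_0=0$, $P_0=\Pi(0)$ and $f_0=1$. Obtain $g_0$ by adding to $\nabla F(\Gamma_0)$ the multiple of $U(0)$ that makes $g_0^Tp_0=-1$. This correction is $O(\ell_0)$, since $E'=-\sigma\ell$.

*One turn.* Suppose that $P_k\asymp\Pi(t_k)$ and that $a_k$ is prescribed in a fixed compact subset of $(0,\infty)$. With $G=G(t_k)$, set

$$P_{k+1}^2=P_k^2+a_k(2-a_k)/G^2.$$

Let $t_{k+1}>t_k$ be the first value for which $\|p_{k+1}-p_k\|=a_k/G$, and set $g_{k+1}=G^2(p_k-p_{k+1})/a_k$. Then

$$\|g_{k+1}\|=G,\qquad g_{k+1}^T(p_k-p_{k+1})=a_k,\qquad g_{k+1}^T(p_k+p_{k+1})=a_k-2.$$

Thus (7) and $g_{k+1}^Tp_{k+1}=-1$ hold exactly.

Since $P_{k+1}-P_k=O(\varphi/G)$, the condition on $t_{k+1}$ prescribes for $\|U(t_{k+1})-U(t_k)\|$ a value $a_k(1+O(\varphi^2))/(GP_k)$. By Lemma 6(b), $t_{k+1}$ exists, and

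$$t_{k+1}-t_k=\frac{a_kv^2}{G^2P_k}(1+O(\varphi)),\qquad g_{k+1}=\nabla F(\Gamma(t_k))+O(\varphi R).\tag{17}$$

*One block.* Fix $\sigma_0$ with $\max\{\delta,\sigma/2\}<\sigma_0<\sigma$. Fix $\zeta\in(0,1/2]$ with $\zeta/(\rho(1-\zeta))<\rho^{-1/2}-1$. Let $M$ be a large integer, chosen before $\varepsilon$, and put $N=M^2$. Until $M$ is fixed, only constants in terms containing $\varphi$ may depend on it.

A block has $N+1$ short steps followed by one long step. At the start of each block we maintain

$$0\le s_k-t_k\le M\ell(t_k),\qquad\frac{\sigma_0}\sigma\,\Pi(t_k)\le P_k\le\Pi(t_k),\qquad f_k=E(s_k).\tag{18}$$

Number the steps of the block $0,\dots,N+1$. Let $s,t,P$ be the initial values, evaluate $\ell,G,v$ at $t$, and put $\Lambda=v^2/(G^2P)\asymp\ell$. Choose integer powers $\alpha_i$ of $\rho$ so that $\hat w_i=\alpha_iG^2P$ satisfy

$$\rho\zeta^{i+1}\ell<\hat w_i\le\zeta^{i+1}\ell\quad(i\le N),\qquad\rho M\ell<\hat w_{N+1}\le M\ell.$$

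Take $a_i=a$ for $i<N$ and $a_N=a_{N+1}=a_*$. The number $a$ is determined by

$$\sum_i\hat w_i(\hat t_i-\hat m_i)=0,\qquad\hat t_i=t+\Lambda\sum_{j<i}a_j,\quad\hat m_i=s+\sum_{j<i}\hat w_j+\frac{\hat w_i}2.\tag{19}$$

With $S=\sum_i\hat w_i\asymp M\ell$, this equation reads

$$\Lambda a\Big(N\hat w_{N+1}+\sum_{i\le N}i\hat w_i\Big)=S\Big(s-t+\frac S2\Big)-\Lambda a_*\hat w_{N+1}.$$

Hence $a\asymp1/M$ for large $M$.

Perform the turns with these $a_i$, and put $\tau_i=\alpha_i\|g_i\|^2$. By (17), the numbers $w_i$, $t_i$ and $m_i=(s_i+s_{i+1})/2$ differ from $\hat w_i,\hat t_i,\hat m_i$ by $O(\varphi\ell)$. Put $r_i=1-a/2$ for $i\le N$, and choose $r_{N+1}$ to restore the last condition in (18).

We check the other two conditions. The short steps contribute $O(M\ell^2)$ to (19), so $\hat t_{N+1}=\hat m_{N+1}+O(\ell)$. The new value of $s-t$ is therefore $\hat w_{N+1}/2+O(\ell)$, which lies in the required range for large $M$.

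Over the block, $P$ and $\Pi(t)$ increase by

$$\frac\Lambda{v^2}\Big(\sum a_i-\frac12\sum a_i^2+O(\varphi)\Big)\qquad\text{and}\qquad\frac\Lambda{v^2}\Big(\sum a_i+O(\varphi)\Big),$$

respectively. Here $\sum a_i\asymp M$ and $1\le\sum a_i^2=O(1)$. The ratio of the increments thus lies in $[\sigma_0/\sigma,1]$, and (18) is preserved.

Finally, $E'=-\sigma/\Pi$ gives $r_{N+1}=\sigma P/\Pi(t)+O(1/M)+O(\varphi)$. For large $M$, this lies in a fixed compact subinterval of $(\delta,1)$.

Now fix $M$. Statement (a) and the first two estimates in (c) follow, as does $s_k\to\infty$. Statement (b) follows from the choice of $\zeta$: take $j=N+1$ for a short step and $j=N+2$ for the long step.

*Positions.* Define $x_k$ by (16). Within a block, Lemma 6(b) gives

$$e_{i+1}-e_i=w_iU(t_i)-\int_{s_i}^{s_{i+1}}\Gamma'=w_i(t_i-m_i)U'(t)+O(\varphi^2\ell).$$

Each increment is $O(\varphi\ell)$. By (19), their sum over a block is $O(\varphi^2\ell)$. Since $R'=-\sigma\varphi/2$, for any $i<j$ we obtain

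$$\|e_i-e_j\|\le C\Big(\varphi_i\ell_i+\int_{s_i}^{s_j}\varphi^2\Big)\le C\varphi_i(\ell_i+R_i-R_j).$$

Thus $e_k$ converges, and we choose $x_0$ so that its limit is $0$. As $\sqrt F$ is Lipschitz, (c) follows. ■

**Lemma 8:** For small $\varepsilon$ and all $i<j$, the number $d=\ell_i+\|\Gamma_i-\Gamma_j\|$ satisfies

$$\|x_i-x_j\|+\|g_i-g_j\|\le Cd,\qquad\min\{D_{ij},D_{ji}\}\ge cd^2.$$

**Proof:** The first inequality follows from Lemma 7(c). The same estimates show that $D_{ij}$ and $D_{ji}$ differ by $O(\ell_id)$ from the corresponding quantities for $F$ at $\Gamma_i,\Gamma_j$. Strong convexity of $F$ then proves the second inequality when $\|\Gamma_i-\Gamma_j\|\ge K\ell_i$, for a large fixed $K$.

For the remaining pairs, Lemma 6(c) gives $j-i=O(1)$. Consequently $g_{k'}^Tg_k/\|g_k\|^2=1+O(\varphi_i)>0$ for $i\le k,k'\le j$. By (7), for $i\le k<j$,

$$g_i^Tp_k\le-1,\qquad g_j^Tp_k=-1+\sum_{l=k}^{j-1}a_l\frac{g_j^Tg_{l+1}}{\|g_{l+1}\|^2}\ge-1+a_k-O(\varphi_i).\tag{20}$$

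Lemma 7(a) now gives

$$D_{ji}=\sum_{k=i}^{j-1}\tau_k(-r_k-g_i^Tp_k)\ge c\ell_i^2,\qquad D_{ij}=\sum_{k=i}^{j-1}\tau_k(r_k+g_j^Tp_k)\ge c\ell_i^2.$$

Since $d\le(K+1)\ell_i$, the proof is complete. ■

**Theorem 4:** Let $\delta,\rho\in(0,1)$, $\gamma>\delta/(2-\delta)$ and $n\ge8$. There are a strongly convex $f$ on $R^n$ with Lipschitz gradient and a starting point such that the MFR method with Armijo backtracking satisfies

$$f(x_k)-\min f\ge c(k+1)^{-\gamma}\qquad\text{for all }k\ge0.$$

**Proof:** Fix $\varepsilon$ so that Lemmas 7 and 8 hold. Embed $R^6$ in $R^n$, and let $e,e'$ be orthonormal vectors orthogonal to it. We add three initial steps so that the run starts with a steepest descent direction.

*Adding an index.* Given $\tau_k>0$ and $p_k,g_k$ with $g_k^Tp_k=-1$, put $x_k=x_{k+1}-\tau_kp_k$ and $f_k=f_{k+1}+\sigma\tau_k$. For $j>k$,

$$D_{kj}=D_{k+1,j}+\tau_k(\sigma+g_j^Tp_k),\tag{21}$$

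$$D_{jk}=f_j-f_{k+1}-g_k^T(x_j-x_{k+1})+(1-\sigma)\tau_k.\tag{22}$$

We shall have (7) with $a_k\ge a_*>1$, so both expressions are positive for $j=k+1$.

Call $k$ *separated* if $\inf_{j>k}\min\{D_{kj},D_{jk}\}>0$. Index $0$ is separated by Lemma 8. Adding to the first gradient of the sequence a vector orthogonal to all its steps affects neither the numbers $D_{ij}$ nor (7) and (16).

*Index $-1$.* Write $\bar g$ for the present $g_0$, and replace $g_0$ by $\bar g+Ye$. Put

$$p_{-1}=p_0+g_0,\qquad g_{-1}=\bar g-\|\bar g\|^2e/Y.$$

For $j\ge1$, the numbers $g_j^Tp_{-1}$ are bounded independently of $Y$, and (22) equals $D_{j0}+(1-\sigma)\tau_{-1}$. A small $\tau_{-1}$, independent of $Y$, therefore makes $-1$ separated for all large $Y$. Choose a large $Y$ for which $a_{-1}=\|g_0\|^2\ge a_*$, the ratio $\tau_0/\|g_0\|^2$ is a power of $\rho$, and

$$p_{-1}^T(x_j-x_{-1})=\tau_{-1}\|p_{-1}\|^2+(p_0+\bar g)^T(x_j-x_0)\ge2\qquad(j\ge0).$$

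*Index $-2$.* Take $\iota>0$ so small that $z=p_{-1}+\iota g_{-1}$ satisfies $z^T(x_j-x_{-1})\ge1$ for $j\ge0$. Keeping $z$ fixed, add $Y'e'$ to $g_{-1}$. Choose $Y'>0$ so that $a_{-2}=\iota\|g_{-1}\|^2\ge a_*$ and $\tau_{-1}/\|g_{-1}\|^2$ is a power of $\rho$. Put

$$p_{-2}=z+\iota Y'e',\qquad g_{-2}=-Y''z+\frac{Y''\|z\|^2-1}{\iota Y'}\,e',$$

where $Y''\ge f_{-1}+1$ and $Y''\|z\|^2\ge a_*$. Then (22) is at least $1$ for $j\ge0$. By (21), every small $\tau_{-2}$ makes $-2$ separated.

*Index $-3$.* Put $p_{-3}=p_{-2}+g_{-2}/Y''$ and $g_{-3}=-p_{-3}/\|p_{-3}\|^2$. Then $d_{-3}=-g_{-3}$ and $a_{-3}=\|g_{-2}\|^2/Y''\ge a_*$. The vector $p_{-3}$ is a positive multiple of $e'$, so $g_j^Tp_{-3}\ge0$ for all $j\ge-2$. By (21) and (22), every large $\tau_{-3}$ makes $-3$ separated. Choose $\tau_{-2}$ and $\tau_{-3}$ so that the ratios $\tau_k/\|g_k\|^2$ are integer powers of $\rho$.

*The function.* All the data are bounded. Separation and Lemma 8 therefore give (15) for all $i,j\ge-3$. Let $f$ be the function supplied by Lemma 5. Since $x_k,g_k,f_k\to0$, its minimum is $f(0)=0$.

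*The line search.* The step $\alpha_k=\tau_k/\|g_k\|^2$ passes the Armijo test, because $f_k-f_{k+1}\ge(\delta+c)\tau_k$. We show that $\alpha_k/\rho$ fails it.

Take $j$ from Lemma 7(b) if $k\ge0$, and $j=k+1$ if $k<0$. Put $b_i=g_j^Tp_i$. The summands in the identity in (20) are positive, and the last one is $a_{j-1}$. Thus $b_i\le b_k$ for $k\le i<j$, and $1+b_k\ge a_*$, which means $b_k\ge\sqrt\rho\,(1+b_k)$. For $y=x_k+\tau_kp_k/\rho$, convexity gives

$$f(y)\ge f_j+g_j^T(y-x_j)\ge f_k+\frac{b_k\tau_k}\rho-(1+b_k)\sum_{i=k}^{j-1}\tau_i\ge f_k.$$

So $\alpha_k/\rho$ fails the test, and by convexity every larger step fails too.

The $\alpha_k$ are integer powers of $\rho$ and are bounded above. Multiplying $f$ by a large power of $1/\rho$ divides every $\alpha_k$ by that power and leaves the points unchanged. After this scaling $\alpha_k\le1$, and backtracking from $x_{-3}$ generates exactly the prescribed run.

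*The rate.* For $k\ge0$ we have $f_k\asymp E(s_k)$ and $f_k-f_{k+1}\asymp\ell_k^2\asymp f_k^{2q}$. Lemma 1(b) gives $f_k\ge c(k+1)^{-1/(2q-1)}$. Since $1/(2q-1)<\gamma$, renumbering completes the proof. ■

## 6 Remarks on Existing Methods

The line search of [1] asks for an additional decrease $\delta_2\alpha_k^2\|d_k\|^2$. Theorem 4 holds for that rule too, for every $\delta_2>0$. Indeed, the rejected steps remain rejected. For the accepted steps, $\|x_{k+1}-x_k\|^2=O(\tau_k)$ is unchanged by the final scaling, while the slack $c\tau_k$ in the Armijo test is multiplied by a factor as large as we wish. The algorithm of [1] thus need not converge linearly on a strongly convex function with Lipschitz gradient.

The convergence proof in [2] uses $\beta_k$ only through $\beta_k^2$, so it treats the two ends of the range alike. Their effects on the rate differ. The value $+\beta_k^{FR}$ is compatible with an exponent independent of the condition number $\kappa$. Once $-\beta_k^{FR}$ is also allowed, Theorem 3(b) excludes every exponent above $1/(\kappa-1)$. Adding variables that stay at zero extends this to all $n\ge2$.

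**Remark 2:** *The inequality $\|z_{k+1}\|\le\|y\|$ in Lemma 2 is the projection argument behind Polyak's step size; see [12] for its use with momentum. Here $\min f$ enters only the analysis. The quantity $Q$ in Section 4 has the form of Joachimsthal's classical integral for geodesics on an ellipsoid.*

## 7 Final Remarks

For strongly convex functions with Lipschitz gradient, the worst-case exponent under Assumption 2 is $\delta/(1-\delta)$ in two variables and $\delta/(2-\delta)$ in eight or more. In the latter case strong convexity gives no better exponent than convexity, unless the condition number is restricted.

For $3\le n\le7$, the results only place the exponent between these two values. The planar examples use admissible steps chosen for the purpose, so the exact planar exponent of backtracking from the unit step remains open. The function in Theorem 4 is not claimed to be twice continuously differentiable.
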